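# Working-Set Bounds for Layered LRU with Logarithmic Capacity Slack under Independent Requests

Claude

*Autonomous unpublished manuscript*

The working-set approximation predicts the hit probabilities of a Layered Least Recently Used (LLRU) cache from one fixed-point equation. Bari, de Veciana and Kesidis showed that it becomes accurate when the catalog and the cache grow in proportion along a smooth popularity profile.

This paper replaces that limit by inequalities that hold for every finite catalog under independent requests, whatever the popularities, the layer sizes and the number of layers. Let $s$ be the size of the largest request and $B\ge s$ the cache capacity. We prove that the hit probability of each layer is at most the value predicted for capacity $B+s+12s\ln(1+B/s)$. Conversely, a layer predicted to miss with probability $\eta$ misses with probability at most $\eta$ once the cache is enlarged by $s(2+\frac12\ln(1/\eta))$. Neither inequality has an error term. The logarithmic order in the first and the coefficient $\frac12$ in the second are best possible, even for ordinary LRU. With one modified term, the bounds also hold when requests ask for arbitrarily overlapping sets of layers. In the scaling of Bari et al., they give an error of $O(1/D)$ for $D$ objects, uniformly over objects and layers.

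## 1 INTRODUCTION

***Predicting the performance of a layered cache.*** In a layered representation, version $v$ of a data object consists of its first $v$ layers. LLRU stores layers individually and evicts those that have gone unused for longest. The working-set approximation treats this cache as if it kept each layer for a fixed time after its last use. That time is chosen so that the mean occupancy equals the capacity. Theorem 1 of [1] justifies the approximation as the number of objects $D$ tends to infinity. It assumes a fixed number of layers, bounded sizes, a smooth popularity profile and a capacity proportional to $D$, and it gives no error bound for a particular cache.

***Measuring the error in bytes.*** Without assumptions on popularity, the predicted and true hit probabilities of a layer need not be close, however large the cache is (Section 3.1). We therefore ask how far the *capacity* in the formula must be moved for the prediction to become a guaranteed bound. This is also the relevant error when the formula is used to size a cache.

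***Slack below the scale of the fluctuations.*** Suppose the cache holds $k$ objects of the largest size. The working set can fluctuate by about $\sqrt k$ objects, so a direct concentration argument needs at least that much slack. We show that, under independent requests, these fluctuations almost cancel. The upper bound needs a slack of $O(\log k)$ objects. The slack in the lower bound depends only on the target miss probability.

***Shared layers.*** A coarse map tile serves all the finer tiles below it, and one base model may serve many specialized models. Such catalogs do not split into small independent objects. Our proofs do not use such a splitting, so they cover these catalogs too.

### 1.1 Related work

***Accuracy for ordinary LRU.*** The approximation originates in the working-set model [6] and in Fagin's limit theorem [7]. Che, Tung and Wang [3] introduced the characteristic-time viewpoint, and Fricker, Robert and Roberts [9] explained its accuracy through a Gaussian approximation. A Lyapunov proof of asymptotic exactness appears in [2].

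The closest quantitative result is due to Jiang, Nain and Towsley [12]. For unit-size objects and a cache of size $k$, they bound the error of each hit probability by $O(\sqrt{\log k/k})$. They require the cache to hold at most a fixed fraction of the catalog, and they impose a regularity condition on the popularity tail. Their request processes are more general in time than ours. For Poisson requests, our main theorem needs neither condition and allows sizes, layers and overlap.

***Other workloads and variable sizes.*** Limit theorems and corrections for shot-noise traffic are given in [14, 15]. A mean-field limit for cached conversations of growing size is proved in [10]. The note [4] proposes object-specific characteristic times for large objects, without an error theorem. For LLRU, the result we strengthen is that of [1]. We know of no earlier bounds with logarithmic capacity slack that hold for all popularity distributions, even for ordinary LRU.

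***Tools.*** Expressing a hit through the time-reversed Poisson process is standard [8, 9]. The interpolation in Lemma 7 follows the idea behind the Poisson covariance identity [13, Chapter 20], which was applied to coverage measures in [11]. The potential in Lemma 8 is the value function of an optimal stopping problem in the classical monotone case [5]. Lemma 9 is a close relative of the concentration bounds that follow from Wu's modified logarithmic Sobolev inequality [16], and we claim no novelty for it. All the lemmas are proved in full.

### 1.2 Paper contributions and organization

All our results assume independent requests and a cache that can hold any single request. First, Theorem 1 and Corollary 2 turn the working-set formula into upper and lower bounds for every layer. Second, Corollaries 3 and 4 bound the error at equal capacities. The former strengthens the limit theorem of [1] to a uniform $O(1/D)$ estimate, and the latter controls the byte hit ratio for arbitrary overlapping requests. Third, Theorem 5 shows that both slacks have the right order and that the coefficient $\frac12$ is exact.

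Section 2 gives the model and the results. Section 3 discusses examples and consequences, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 SYSTEM MODEL AND ANALYSIS

### 2.1 Model for layers and requests

Let $\Omega$ be a finite set of layers. Layer $\omega$ has size $\delta_\omega>0$, and $\delta(X)=\sum_{\omega\in X}\delta_\omega$ for $X\subseteq\Omega$. A request asks for a nonempty set $R\subseteq\Omega$. Requests for different sets arrive as independent Poisson processes with rates $\lambda_R$. Successive requests are thus independent and identically distributed, which is the Independent Reference Model (IRM). Define

$$s=\max_{R:\lambda_R>0}\delta(R),\qquad \gamma_\omega=\sum_{R\ni\omega}\lambda_R .$$

Layers that are never requested are discarded, so every $\gamma_\omega$ is positive. Let $\sigma_\omega$ be the size of the union of all requested sets that contain $\omega$.

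### 2.2 Model for layered objects

We say that the catalog consists of *layered objects* if the layers are pairs $(d,l)$ and each request has the form $\{(d,1),\dots,(d,v)\}$. This is the model of [1], and in it $\sigma_\omega\le s$. Ordinary LRU is the case of one unit-size layer per object.

The general model also includes trees, in which a request asks for a node together with its ancestors, and requests for several objects at once.

### 2.3 Caching policy and performance metrics

The cache has capacity $B\ge s$ and starts empty. We write $k=B/s$. On a request for $R$, LLRU moves the layers of $R$ to the front of a recency list in a fixed order, fetching those that are absent. It then evicts layers from the back until the content fits.

Let $h_B(\omega)$ be the stationary probability that $\omega$ is cached. Since arrivals are Poisson, this is also the probability that a request containing $\omega$ finds it. For layered objects and trees, lower layers are placed ahead of higher ones. A version is then a hit exactly when its top layer is cached.

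The *byte hit ratio* is

$$H^{\rm byte}_B=\frac{\sum_\omega\delta_\omega\gamma_\omega h_B(\omega)}{\sum_\omega\delta_\omega\gamma_\omega}.$$

### 2.4 Working-set approximation

The mean size of the set of layers requested in a window of length $t$ is

$$m(t)=\sum_{\omega\in\Omega}\delta_\omega\left(1-e^{-\gamma_\omega t}\right). \tag{1}$$

This function is concave and increases strictly to $\delta(\Omega)$. The characteristic time $t^*(B)$ solves $m(t)=B$. We set $t^*(B)=0$ for $B\le0$ and $t^*(B)=\infty$ for $B\ge\delta(\Omega)$. As in [1, Eqs. (13)–(14)], the predicted hit probability is

$$h^*_B(\omega)=1-e^{-\gamma_\omega t^*(B)}. \tag{2}$$

Replacing $h_B$ by $h_B^*$ defines the predicted byte hit ratio $H_B^{\rm byte,*}$.

### 2.5 Accuracy of the approximation for a finite cache

**Theorem 1 (Hit probability bounds).** *Consider any workload of Section 2.1 and any capacity $B\ge s$. Fix a layer $\omega$ and a time $t>0$, and put*

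$$\gamma=\gamma_\omega,\qquad \varepsilon=\min\{\sigma_\omega,\ s\gamma t\}.$$

*In particular, $\varepsilon\le s$ for layered objects.*

*(i) If $m(t)\le B-s\,(2+\gamma t/2)$, then $h_B(\omega)\ge1-e^{-\gamma t}$.*

*(ii) If $m(t)\ge B+\varepsilon+12s\ln(1+k)$, then $h_B(\omega)\le1-e^{-\gamma t}$.*

*(iii) If $m(t)\ge B+\varepsilon+js$ for some $j>0$, then $h_B(\omega)\le1-e^{-\gamma t(1+1/j)}$.*

*Proof.* See Appendix A.6. □

Some term like $\varepsilon$ is needed when layers are shared, because a layer that belongs to every request is never evicted. For layered objects the theorem takes the following form.

**Corollary 2.** *For layered objects, every $B\ge s$, every layer $\omega$ and every $j>0$,*

$$\min\left\{h^*_{B-(j+2)s}(\omega),\ 1-e^{-2j}\right\}\ \le\ h_B(\omega)\ \le\ h^*_{B+(j+1)s}(\omega)+\frac1{ej}. \tag{3}$$

*The term $1/(ej)$ can be omitted when $j\ge12\ln(1+k)$. The left inequality holds for all workloads of Section 2.1.*

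*Proof.* For the left inequality, apply (i) with $t=\min\{t^*(B-(j+2)s),\,2j/\gamma\}$. For the right one, apply (iii) with $t=t^*(B+(j+1)s)$ and use

$$e^{-x}-e^{-x(1+1/j)}\le xe^{-x}/j\le1/(ej).$$

When $j\ge12\ln(1+k)$, apply (ii) instead. The cases $t=0$ and $t=\infty$ are trivial. □

The next two results compare the true and predicted values at the same capacity.

**Corollary 3.** *Consider layered objects with $s\le B<\delta(\Omega)$. Put $t^*=t^*(B)$, $K=t^*m'(t^*)/s$ and $L=1+\ln(k/K)$. If $K\ge152L^2$, then*

$$\max_\omega|h_B(\omega)-h_B^*(\omega)|\le\frac{28L}{K}.$$

**Corollary 4.** *For every workload of Section 2.1 and every $B\ge s$,*

$$\left|H_B^{\rm byte}-H_B^{\rm byte,*}\right|\le\frac{14\ln(1+k)}{k}.$$

*Proof.* Both corollaries are proved in Appendix A.7. □

### 2.6 Optimality of the capacity slack

**Theorem 5.** *The following hold for ordinary LRU, where $s=1$.*

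*(i) For every $c\in[0,\frac12)$ and $C\ge0$, there are a workload, a capacity $B$, an object $\omega$ and a time $t>0$ such that*

$$m(t)\le B-(C+c\gamma_\omega t)\qquad\text{but}\qquad h_B(\omega)<1-e^{-\gamma_\omega t}.$$

*(ii) For every sufficiently large integer $J$, there are a workload, a capacity $B$ with $\ln B=(40+o(1))J$, and an object $\omega$ such that*

$$h_B(\omega)\ge h^*_{B+J/5}(\omega)+\frac1{30J}.$$

*Proof.* See Appendix A.8. □

Part (i) shows that the coefficient $\frac12$ in Theorem 1(i) cannot be lowered. Part (ii) shows that $\ln(1+k)$ in Theorem 1(ii) cannot be replaced by $o(\ln k)$. It also shows that $1/(ej)$ in (3) cannot be replaced by $o(1/j)$ uniformly in $k$.

## 3 EXAMPLES AND CONSEQUENCES

### 3.1 Is a large cache enough to make the approximation accurate?

**Setting.** Take ordinary LRU with integer capacity $B$. There are $B-1$ objects whose rates tend to infinity, a tagged object of rate 1, and $N\to\infty$ objects of rate $1/N$ each.

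**Results discussion.** In the limit, the tagged object is evicted as soon as a rare object is requested, so its hit probability is $1/2$. The characteristic time solves $t=e^{-t}$, and the prediction is $1-t\approx0.433$. The gap is the same for every $B$. A vanishing error for each object therefore requires either some slack, as in Corollary 2, or a hypothesis on the workload, as in Corollary 3.

### 3.2 How fast is the convergence in the scaling of [1]?

**Setting.** There are $D$ objects with $V$ layers each, and $B=bD$ with $b>0$. Layer $(d,l)$ has size $\Delta(d/D,l)$, where $\Delta$ is positive and Riemann integrable. Version $v$ of object $d$ has request rate

$$\big(F(d/D)-F((d-1)/D)\big)\,g(v;d/D).$$

Here $F$ is a continuously differentiable distribution function on $[0,1]$, and $g(\cdot\,;x)$ is a probability vector that is continuous in $x$. Assume that $\mu(\tau^*)=b$ for some finite $\tau^*$, where

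$$\mu(\tau)=\int_0^1\sum_{l=1}^V\Delta(x,l)\left(1-e^{-\tau F'(x)\sum_{v\ge l}g(v;x)}\right)dx .$$

**Results discussion.** Riemann sums give $m(D\tau)/D\to\mu(\tau)$. These functions are concave and $\mu$ is differentiable, so the derivatives converge locally uniformly. Hence $t^*/D\to\tau^*$ and $m'(t^*)\to\mu'(\tau^*)>0$. Since $s$ is bounded, $K$ is at least a constant times $D$, and $L$ is bounded. Corollary 3 gives

$$\max_{d,l}|h_B(d,l)-h^*_B(d,l)|=O(1/D). \tag{4}$$

This implies the limit in [1, Theorem 1] and adds a uniform rate. For one unit-size layer per object, it improves the rate $O(\sqrt{\log D/D})$ that [12] gives in this regime.

The estimate also holds for the slotted formula of [1], which uses $(1-\gamma)^{t-1}$ in place of $e^{-\gamma t}$. All rates are $O(1/D)$, so these expressions differ by $O(1/D)$ when $t$ is of order $D$. The two occupancy functions then differ by $O(1)$, while $m'$ is bounded away from zero. Their roots therefore differ by $O(1)$, and the predictions by $O(1/D)$.

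The number of layers may grow as well. Let version $v$ have probability $G(v/V)-G((v-1)/V)$ for a continuous distribution function $G$ on $[0,1]$. Let the sizes be $\Delta(d/D,l/V)$ and let $B=bDV$. As $D,V\to\infty$,

$$\frac{m(D\tau)}{DV}\to\int_0^1\!\!\int_0^1\Delta(x,y)\left(1-e^{-\tau F'(x)(1-G(y))}\right)dx\,dy .$$

Suppose this limit equals $b$ at a finite $\tau^*$. Since $s=O(V)$, the same argument gives (4) with a constant independent of $V$. As $(d/D,l/V)\to(x,y)$, the hit probability tends to $1-e^{-\tau^*F'(x)(1-G(y))}$. Theorem 2 of [1] displays $G'$ in this position. The tail $1-G$ is the correct factor, because a layer is requested by every version at or above it.

### 3.3 How much memory does a target miss probability require?

**Setting.** For layered objects, a given version should miss with probability at most $\eta\in(0,1)$. If its top layer has rate $\gamma$, the approximation recommends the capacity $B^*=m(\gamma^{-1}\ln(1/\eta))$.

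**Results discussion.** By Theorem 1(i), the capacity $B^*+s(2+\frac12\ln(1/\eta))$ always meets the target. For $\eta=0.01$, room for five more objects of the largest size suffices, whatever the size of the cache. By Theorem 1(ii), no capacity $B\ge s$ with $B+s+12s\ln(1+B/s)\le B^*$ achieves a miss probability below $\eta$.

## 4 CONCLUSION

Under independent requests, the working-set formula bounds the hit probability of every layer of a layered object from both sides after a small change of capacity. On one side the change is logarithmic in the cache size. On the other it is logarithmic in the inverse miss probability, and both logarithms are necessary. We have not optimized the constant 12. The slack is measured in units of the largest request, so the bounds say little when one request fills much of the cache. Requests that are correlated in time are not covered.

## APPENDIX

We choose units so that $s=1$ and $B=k$. Lemmas 7–10 use only that every request has size at most 1. They therefore remain valid when some request types are deleted.

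Let $X(u)$ be the union of the requests made in $[0,u]$. Define

$$S(u)=\delta(X(u)),\qquad T(b)=\inf\{u:S(u)>b\}\quad(b\ge0),$$

with $\inf\emptyset=\infty$. The process $X$ is a finite Markov chain that is absorbed at $\Omega$. Its generator is

$$\mathcal Lf(X)=\sum_R\lambda_R\big(f(X\cup R)-f(X)\big).$$

The drift of $S$ in state $X$ is

$$\Lambda(X)=\mathcal L\delta(X)=\sum_{\omega\notin X}\delta_\omega\gamma_\omega ,$$

which decreases as $X$ grows. We have $\mathbb ES(u)=m(u)$ and $\mathbb E\Lambda(X(u))=m'(u)$.

A subscript $-\omega$ means that all requests containing $\omega$ have been deleted. We will twice use the convexity bound

$$e^{\theta y}-1\le y\,(e^\theta-1)\qquad(0\le y\le1,\ \theta\in\mathbb R). \tag{5}$$

### A.1 Reduction to a passage time

**Lemma 6.** *With $\gamma=\gamma_\omega$,*

$$\mathbb Ee^{-\gamma T_{-\omega}(B)}\le1-h_B(\omega)\le\mathbb Ee^{-\gamma T(B-1)}.$$

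*Proof.* Order all layers requested so far by recency. We first show by induction that the cache is the longest prefix of this list that fits.

Let $P$ be the content before a request $R$, and let $\omega'$ be the next layer in the list, so that $\delta(P\cup\{\omega'\})>B$. After the request, $P\cup R$ is a prefix. Either it contains $\omega'$, or $\omega'$ comes directly after it. In both cases no longer prefix fits. If there is no $\omega'$, then $P\cup R$ is the whole list. Evicting from the back of $P\cup R$ therefore leaves the longest prefix that fits.

Now reverse time from a stationary observation instant. The age $A$ of the last request containing $\omega$ is exponential with rate $\gamma$ and independent of $S_{-\omega}$. The prefix ending at $\omega$ consists of the layers requested more recently, together with part of that last request. Its size lies in $[S_{-\omega}(A),S_{-\omega}(A)+1]$. Thus

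$$\mathbb P(S_{-\omega}(A)>B)\le1-h_B(\omega)\le\mathbb P(S_{-\omega}(A)>B-1).$$

Finally, $\mathbb P(S_{-\omega}(A)>b)=\mathbb Ee^{-\gamma T_{-\omega}(b)}$ and $T_{-\omega}(b)\ge T(b)$. □

### A.2 A Wald-type inequality

The following lemma expresses the cancellation of fluctuations. Its error is one request, whatever the variance of $S$.

**Lemma 7.** *Let $\mathcal U$ be a nonempty family of subsets of $\Omega$ that is closed under taking supersets. Let $\tau=\inf\{u:X(u)\in\mathcal U\}$. Then*

$$\mathbb Em(\tau)\le\mathbb ES(\tau)\le\mathbb Em(\tau)+1.$$

*Proof.* Put $f(X)=\mathbf 1\{X\notin\mathcal U\}$, so that $f(X(u))=\mathbf 1\{\tau>u\}$. The time $\tau$ has finite mean. Dynkin's formula and the identity $m(\tau)=\int_0^\tau m'(u)\,du$ give

$$\mathbb ES(\tau)-\mathbb Em(\tau)=\int_0^\infty\operatorname{Cov}\big(\Lambda(X(u)),f(X(u))\big)\,du. \tag{6}$$

Write $\nabla_Rf(X)=f(X)-f(X\cup R)\ge0$. Fix $u$ and $\omega$, and put $\gamma=\gamma_\omega$. For $0\le a\le u$, let $X^a$ be the union of the requests in $[0,u]$, omitting those that contain $\omega$ and arrive after time $a$. Set $\varphi(a)=\mathbb Ef(X^a)$. Then

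$$\operatorname{Cov}\big(\mathbf 1\{\omega\notin X(u)\},f(X(u))\big)=e^{-\gamma u}\big(\varphi(0)-\varphi(u)\big)\ge0,$$

and

$$-\varphi'(a)=\sum_{R\ni\omega}\lambda_R\,\mathbb E\nabla_Rf(X^a).$$

With probability $e^{-\gamma(u-a)}$, independently of $X^a$, no request containing $\omega$ arrives in $(a,u]$. On that event $X(u)=X^a$. Hence

$$\mathbb E\nabla_Rf(X^a)\le e^{\gamma(u-a)}\,\mathbb E\nabla_Rf(X(u)).$$

Integrating over $a$ and using $\int_0^u\gamma e^{-\gamma a}da\le1$, we get

$$0\le\gamma\operatorname{Cov}\big(\mathbf 1\{\omega\notin X(u)\},f(X(u))\big)\le\sum_{R\ni\omega}\lambda_R\,\mathbb E\nabla_Rf(X(u)).$$

Multiply by $\delta_\omega$ and sum over $\omega$. Since $\delta(R)\le1$,

$$0\le\operatorname{Cov}\big(\Lambda(X(u)),f(X(u))\big)\le\sum_R\lambda_R\,\mathbb E\nabla_Rf(X(u))=-\frac{d}{du}\mathbb P(\tau>u).$$

The integral in (6) therefore lies in $[0,1]$. □

### A.3 Laplace transform of the passage time

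**Lemma 8.** *Let $t,\gamma>0$, $b\ge0$ and $\rho=m'(t)$. Then*

$$\mathbb Ee^{-\gamma T(b)}\le(1+\gamma/\rho)^{-(b-m(t)+\rho t-1)}.$$

*Proof.* Define the potential

$$U(Y)=\delta(Y)+\mathbb E\int_0^\infty\big(\Lambda(Y\cup X(u))-\rho\big)^+du,\qquad Y\subseteq\Omega .$$

It is finite, and $U\ge\delta$. We need three further properties.

*Drift.* By the Markov property, $\mathcal LU=\Lambda-(\Lambda-\rho)^+\le\rho$.

*Increments.* Replacing $Y$ by $Y\cup R$ raises the first term of $U$ by $\delta(R\setminus Y)$. It lowers the integrand by an amount between zero and

$$\sum_{\omega\in R\setminus Y}\delta_\omega\gamma_\omega\mathbf 1\{\omega\notin X(u)\}.$$

The expected integral of this sum is $\delta(R\setminus Y)$. Thus $0\le U(Y\cup R)-U(Y)\le1$.

*Initial value.* Let $\tau$ be the first time at which $\Lambda(X(u))\le\rho$. Since $\Lambda$ is decreasing, Lemma 7 applies to $\tau$. Also, $u\mapsto m(u)-\rho u$ is largest at $u=t$. Hence

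$$U(\emptyset)=\mathbb E[S(\tau)-\rho\tau]\le\mathbb E[m(\tau)-\rho\tau]+1\le m(t)-\rho t+1.$$

Now take $\theta=\ln(1+\gamma/\rho)$. By (5) and the first two properties,

$$\mathcal Le^{\theta U}\le(e^\theta-1)e^{\theta U}\mathcal LU\le\gamma e^{\theta U}.$$

So $\exp(\theta U(X(u))-\gamma u)$ is a nonnegative supermartingale. When $T(b)$ is finite, $U(X(T(b)))>b$. Optional stopping gives $e^{\theta b}\,\mathbb Ee^{-\gamma T(b)}\le e^{\theta U(\emptyset)}$, and the bound on $U(\emptyset)$ completes the proof. □

### A.4 Tails of the passage time

**Lemma 9.** *Let $t>0$ and $K=tm'(t)$. For $\theta,z>0$ and $b\ge0$,*

$$\mathbb P\big(T(b)>(1+\theta)t\big)\le e^{-\theta(m(t)-b)}, \tag{7}$$

$$\mathbb P\big(T(m(t))\le(1-z)t\big)\le e^{-Kz^2/2}. \tag{8}$$

*In particular, if $m(t)\ge b+j$ with $j>0$, then*

$$\mathbb ET(b)\le t\,(1+1/j). \tag{9}$$

*Proof.* We first show that, for real $\theta\ne0$ and $r=(e^\theta-1)/\theta$,

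$$\mathbb Ee^{\theta S(u)}\le e^{\theta m(ru)}. \tag{10}$$

Put $\Phi(Y,w)=\delta(\Omega)-\sum_{\omega\notin Y}\delta_\omega e^{-\gamma_\omega w}$. Adding a request to $Y$ raises $\Phi$ by an amount in $[0,1]$, and $\mathcal L\Phi=\partial_w\Phi$. By (5), $\mathcal Le^{\theta\Phi}\le r\,\partial_we^{\theta\Phi}$. Therefore

$$a\longmapsto\mathbb E\exp\big(\theta\,\Phi(X(a),r(u-a))\big)$$

is nonincreasing on $[0,u]$. Comparing its values at the two endpoints gives (10).

For (7), apply (10) with $-\theta$ in place of $\theta$ and with $u=(1+\theta)t$. Since $(1-e^{-\theta})/\theta\ge1/(1+\theta)$, we obtain $\mathbb Ee^{-\theta S(u)}\le e^{-\theta m(t)}$. Markov's inequality for the event $\{S(u)\le b\}$ gives (7). Integrating (7) over $\theta$ gives (9).

For (8), we may assume $z<1$. Take $e^\theta=1/(1-z)$ and $u=(1-z)t$. By (10) and the concavity of $m$,

$$\mathbb P(S(u)>m(t))\le e^{\theta K(r(1-z)-1)}=e^{K(z+\ln(1-z))}\le e^{-Kz^2/2}.\qquad\square$$

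### A.5 Mean of the passage time

**Lemma 10.** *Let $1\le b<\delta(\Omega)$. Put $t=t^*(b)$, $K=tm'(t)$ and $L=1+\ln(b/K)$. Then*

$$m(\mathbb ET(b))\le b+1+\min\{2\sqrt K,\,12L\}\le b+12\ln(1+b).$$

*Proof.* Write $T=T(b)$, which has finite mean. Concavity gives $K\le b$, so $L\ge1$.

The second inequality is elementary. If $K<4$, then $1+2\sqrt K<5<12\ln2$. If $K\ge4$, then $1+12L\le13+12\ln(b/4)<12\ln b$. We prove the first inequality in three steps.

*Step 1: the square-root bound.* Put $j=\sqrt K$. If $b+j\ge\delta(\Omega)$, then $m(\mathbb ET)\le b+j$. Otherwise let $t_1=t^*(b+j)$. By concavity,

$$t_1m'(t_1)\le tm'(t)+(t_1-t)m'(t_1)\le K+j.$$

By (9) and concavity again,

$$m(\mathbb ET)\le b+j+\frac{t_1m'(t_1)}j\le b+1+2\sqrt K .$$

If $K<25L^2$, then $2\sqrt K<12L$ and the proof is complete. From now on assume $K\ge25L^2$.

*Step 2: the curvature of $m$.* Put $x_\omega=\gamma_\omega t$ and $\pi_\omega=\delta_\omega x_\omega e^{-x_\omega}/K$. The weights $\pi_\omega$ sum to one. Let $\ell=\sum_\omega\pi_\omega x_\omega$. Since $(e^x-1)/x\ge e^{x/2}$, Jensen's inequality gives

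$$\frac bK=\sum_\omega\pi_\omega\frac{e^{x_\omega}-1}{x_\omega}\ge e^{\ell/2},\qquad\text{so}\qquad\ell\le2L. \tag{11}$$

For $z\ge-1$, let $\beta(z)=b+Kz-m(t(1+z))$ be the gap between $m$ and its tangent. Taylor's formula gives $\beta(z)=z^2\Gamma(z)$, where

$$\Gamma(z)=K\sum_\omega\pi_\omega x_\omega\int_0^1(1-a)e^{-ax_\omega z}\,da .$$

As a mixture of decreasing exponentials, $\Gamma$ is decreasing and log-convex. Moreover,

$$\Gamma(0)=K\ell/2\le KL,\qquad\Gamma(-1)=b-K\le KLe^L.$$

Use monotonicity on $[0,\infty)$ and log-convexity on $[-1,0]$. With $z^-=\max\{-z,0\}$, this gives

$$0\le\beta(z)\le KLz^2e^{Lz^-}\qquad(z\ge-1). \tag{12}$$

*Step 3: averaging the gap.* Put $Z=T/t-1$. By (8), $\mathbb P(\sqrt KZ^-\ge y)\le e^{-y^2/2}$ for $y>0$. Since $L/\sqrt K\le1/5$ and $y/5\le(1+y^2)/10$,

$$\mathbb E\big[K(Z^-)^2e^{LZ^-}\big]\le\int_0^\infty y^3e^{y/5-y^2/2}dy\le e^{1/10}\int_0^\infty y^3e^{-2y^2/5}dy=\tfrac{25}8e^{1/10}<\tfrac72 .$$

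For the positive part, put $t_2=t(1+1/\sqrt K)\le\frac65t$. By (12),

$$m(t_2)-b\ge\sqrt K-L\ge\tfrac45\sqrt K.$$

Applying (7) at $t_2$ shows that $\sqrt KZ^+$ is stochastically at most $1+\frac32\xi$, where $\xi$ is exponential with mean one. Hence

$$\mathbb E[K(Z^+)^2]\le\mathbb E(1+\tfrac32\xi)^2=\tfrac{17}2.$$

Together with (12), the two estimates give $\mathbb E\beta(Z)\le12L$.

By Lemma 7, $\mathbb Em(T)\le\mathbb ES(T)\le b+1$. Therefore

$$m(\mathbb ET)\le b+K\,\mathbb EZ=\mathbb Em(T)+\mathbb E\beta(Z)\le b+1+12L.\qquad\square$$

### A.6 Proof of Theorem 1

(i) Put $\rho=m'(t)$, and combine Lemma 6 with Lemma 8 at $b=B-1$. The hypothesis says that $B-2-m(t)\ge\gamma t/2$. Using $\ln(1+y)\ge y/(1+y/2)$ with $y=\gamma/\rho$, we get

$$1-h_B(\omega)\le(1+\gamma/\rho)^{-(\rho t+\gamma t/2)}\le e^{-\gamma t}.$$

(ii) and (iii). The difference $S(t)-S_{-\omega}(t)$ is at most $\sigma_\omega$. It is also at most the number of requests in $[0,t]$ that contain $\omega$. Taking means gives $m_{-\omega}(t)\ge m(t)-\varepsilon$. By Lemma 6 and Jensen's inequality,

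$$1-h_B(\omega)\ge\exp\big(-\gamma\,\mathbb ET_{-\omega}(B)\big). \tag{13}$$

Under the hypothesis of (ii), $m_{-\omega}(t)\ge B+12\ln(1+B)$. In particular, the reduced workload has total size greater than $B$. Applied to that workload, Lemma 10 gives $m_{-\omega}(\mathbb ET_{-\omega}(B))\le m_{-\omega}(t)$. Hence $\mathbb ET_{-\omega}(B)\le t$.

Under the hypothesis of (iii), $m_{-\omega}(t)\ge B+j$, and (9) gives $\mathbb ET_{-\omega}(B)\le t(1+1/j)$.

In both cases (13) completes the proof. □

### A.7 Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* Fix $\omega$ and put $x=\gamma_\omega t^*$.

For the lower bound on $h_B$, let $z=(2+x/2)/(K+x/2)$ and $t=(1-z)t^*$. Then

$$m(t)\le B-Kz=B-2-\gamma_\omega t/2,$$

so Theorem 1(i) gives $1-h_B(\omega)\le e^{-x(1-z)}$. If $x\le K/2$, then $z\le1/2$ and

$$h_B^*(\omega)-h_B(\omega)\le xze^{-x/2}\le\frac{x(2+x/2)e^{-x/2}}K\le\frac3K .$$

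If $x>K/2$, then $x(1-z)\ge\frac25(K-2)$, so $1-h_B(\omega)\le1/K$.

For the upper bound, (12) at $b=B$ gives

$$m(t^*(1+y))\ge B+Ky/2\qquad(0\le y\le1/(2L)). \tag{14}$$

Thus $B+1<\delta(\Omega)$, and $t_1=t^*(B+1)$ is at most $t^*(1+2/K)$. By (11),

$$t_1m'(t_1)\ge K\sum_{\omega'}\pi_{\omega'}e^{-2x_{\omega'}/K}\ge K-2\ell\ge K/2.$$

The logarithmic parameter of Lemma 10 at $b=B+1$ is therefore at most $L+\ln4\le3L$. That lemma gives $m(\mathbb ET(B+1))\le B+38L$. Put $y=76L/K$, which is at most $1/(2L)$. Then (14) gives $\mathbb ET(B+1)\le t^*(1+y)$.

For layered objects, $S_{-\omega}\ge S-1$, so $T_{-\omega}(B)\le T(B+1)$. By (13),

$$h_B(\omega)-h_B^*(\omega)\le e^{-x}-e^{-x(1+y)}\le y/e\le28L/K.\qquad\square$$

*Proof of Corollary 4.* Put $a=\ln(1+k)$. For every layer,

$$h^*_{B-2-a/2}(\omega)-e^{-a}\le h_B(\omega)\le h^*_{B+13a}(\omega)+e^{-a}. \tag{15}$$

The left inequality follows from (3) with $j=a/2$. For the right one, let $t=t^*(B+13a)$. If $\gamma_\omega t\le a$, then $\varepsilon\le a$ and Theorem 1(ii) applies. Otherwise the right side of (15) is at least one.

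For $0\le b<\delta(\Omega)$, we have $H_b^{\rm byte,*}=1-m'(t^*(b))/m'(0)$. Its derivative in $b$ is a positive constant times $-m''/m'$, evaluated at $t^*(b)$. This is nonincreasing because $m'$ is log-convex. So $b\mapsto H_b^{\rm byte,*}$ is concave and nondecreasing on $[0,\infty)$, vanishes for $b\le0$, and is at most one. Consequently

$$|H_b^{\rm byte,*}-H_B^{\rm byte,*}|\le|b-B|/B\qquad\text{for all real }b.$$

Now average (15) with weights $\delta_\omega\gamma_\omega$. The result follows from $2+a/2\le13a$ and $e^{-a}\le a/k$. □

### A.8 Proof of Theorem 5

In both constructions $B$ is an integer. The tagged object $\omega$ is absent exactly when at least $B$ distinct other objects have been requested since its last request.

(i) Fix $y$ with $(\frac12-c)y>1+C$. Give $\omega$ the rate $\gamma=y/B$, and add $N>B$ objects of rate $1/N$ each. Then

$$1-h_B(\omega)=\prod_{i=0}^{B-1}\frac{1-i/N}{1-i/N+\gamma}\longrightarrow(1+\gamma)^{-B}\qquad(N\to\infty).$$

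Take $t=B-1-C-cy$. Since $m(t)\le t+1$ and $\gamma t\le y$, we have $m(t)\le B-(C+c\gamma t)$. On the other hand,

$$\gamma t-B\ln(1+\gamma)=\frac yB\left(\left(\tfrac12-c\right)y-1-C\right)+O(B^{-2}),$$

which is positive for large $B$. Fix such a $B$ and then take $N$ large. This gives $1-h_B(\omega)>e^{-\gamma t}$.

(ii) Put $t_0=40J$, $n=\lceil40Je^{t_0}\rceil$ and $B=n+J^2$. Then $\ln B=(40+o(1))J$. The catalog consists of:

- $n$ popular objects, each of rate 1;
- $N$ rare objects of equal rates and total rate $J/40$, with $N$ large in terms of $J$;
- the tagged object $\omega$, of rate $\gamma=1/t_0$.

*The prediction.* At time $u=t_0+10$, the mean number of rare requests is $J^2+J/4$. For large $N$, the mean number of distinct rare objects requested is at least $J^2+J/4-1$. Hence, for large $J$,

$$m(u)\ge n-(40J+1)e^{-10}+J^2+J/4-1\ge B+J/5 .$$

It follows that

$$1-h^*_{B+J/5}(\omega)\ge e^{-\gamma u}\ge e^{-1}\left(1-\frac{0.25}J\right). \tag{16}$$

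*The true value.* We have $1-h_B(\omega)=\mathbb Ee^{-\gamma T}$, where $T$ is the first time by which $B$ distinct other objects have been requested. Let $Y$ be the time of rare request number $J^2$. It has a gamma distribution with mean $t_0$ and standard deviation 40. Since there are only $n$ popular objects, $T\ge Y$.

Let $\mathcal E$ be the event that, by time $t_0$, at least $30J$ popular objects remain unrequested and fewer than $J^2+30J$ rare requests have arrived. The first count is binomial with mean in $[40J,40J+1]$. The second is Poisson with mean $J^2$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le1/900+o(1)$.

On $\mathcal E$ we have $T>t_0$. Thus $T\ge Y'$, where $Y'=\max\{Y,t_0\}$ on $\mathcal E$ and $Y'=Y$ otherwise. Equivalently,

$$Y'-t_0=(Y-t_0)^+-(t_0-Y)^+\mathbf 1_{\mathcal E^c}.$$

The central limit theorem and the bounded variance give $\mathbb E(Y-t_0)^+\to40/\sqrt{2\pi}$. By the Cauchy–Schwarz inequality, the second term has mean at most $40(1/30+o(1))$. Since $40\gamma=1/J$, for large $J$ we obtain

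$$\gamma\,\mathbb E(Y'-t_0)\ge\frac{0.36}J,\qquad\gamma^2\,\mathbb E(Y'-t_0)^2\le\frac1{J^2}.$$

The second derivative of $u\mapsto e^{-\gamma u}$ is at most $\gamma^2$ on $[0,\infty)$. Taylor's formula at $t_0$ therefore gives

$$1-h_B(\omega)\le\mathbb Ee^{-\gamma Y'}\le e^{-1}\left(1-\frac{0.36}J\right)+\frac1{2J^2}.$$

Subtracting this from (16), we find for large $J$ that

$$h_B(\omega)-h^*_{B+J/5}(\omega)\ge\frac{0.11}{eJ}-\frac1{2J^2}\ge\frac1{30J}.\qquad\square$$
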